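\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\pr}[1]{\textsc{#1}}

\begin{document}

\title{Expressiveness of Logic Programs without the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang showed that, over infinite structures, every disjunctive logic program is equivalent to a normal program with auxiliary symbols. Their translation guesses a pairing function, and so depends on the axiom of choice. This paper asks how much choice is needed by an arbitrary translation. Assuming that ZF is consistent, the eliminability of disjunction over infinite structures is proved to lie strictly between the Boolean prime ideal theorem and the axiom of choice. In particular, a new translation works in the basic Cohen model, where no coding of tuples is available in general. If translations may enlarge the domain, eliminability is equivalent over ZF to the prime ideal theorem. The lower bound also has a consequence in ZFC: a fixed disjunctive program has a countable stable model that every normal translation splits into continuum many stable models.
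\end{abstract}

\section{Introduction}

The stable model semantics~\cite{GL} underlies answer set programming, and its general version~\cite{FLL} interprets programs over arbitrary first-order structures. A basic question about this language is what disjunction in rule heads adds to it. Zhang and Zhang~\cite{ZZ} gave two answers. Over finite structures, disjunction can be traded for auxiliary symbols exactly when $\mathrm{NP}=\mathrm{coNP}$. Over infinite structures, it can always be traded. We call the second statement \emph{disjunction elimination}, or DE.

The normal program built in~\cite{ZZ} begins by guessing an injection from $A\times A$ into the domain $A$, and then uses it to store clauses in single elements. This guess has two costs. By a theorem of Tarski~\cite{Tarski}, such injections exist for all infinite $A$ only if the axiom of choice (AC) holds, so the correctness of the translation implies AC. Moreover, the guess is far from unique, so one stable model of the given program turns into infinitely many. The second cost matters even to a reader who accepts AC, since translations in answer set programming are often required to be one-to-one on stable models~\cite{Janhunen}.

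Our goal is to find out whether these costs belong to one construction or to disjunction elimination itself. Both come down to how much symmetry the auxiliary predicates have to break. The natural point of comparison is the Boolean prime ideal theorem (BPI), which is equivalent to propositional compactness and strictly weaker than AC~\cite{HL}. In all independence claims, ZF is assumed to be consistent.

There are four contributions. Firstly, we show that DE implies BPI, and that BPI is exactly what is needed if the normal program may add elements to the domain. Secondly, we show that DE does not imply AC. For this we give a new translation, which verifies that a finite configuration exists without coding it or choosing it. Thirdly, we exhibit a negation-free disjunctive program with a stable model for which no translation has a symmetric witness. It follows that BPI does not imply DE and that, in ZFC, every translation gives this model $2^{\aleph_0}$ stable expansions. Lastly, we characterize both principles by graph problems. BPI holds iff a normal program recognizes the infinite graphs that are not 3-colorable, and DE holds iff a normal program recognizes the infinite graphs with no 3-colorable component.

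\section{Preliminaries}

We work in ZF unless further axioms are named. A set is \emph{infinite} if it is not in bijection with a natural number. Graphs are simple, undirected and nonempty. We use two equivalents of BPI. One is the compactness theorem for propositional logic over arbitrary sets of propositions~\cite{Jech}. The other is due to L\"auchli.

\begin{prop}[\cite{Lauchli}]\label{prop:lauchli}
BPI holds iff every graph whose finite subgraphs are 3-colorable is itself 3-colorable.
\end{prop}

For countable graphs this coloring statement is a theorem of ZF, by K\"onig's lemma for subtrees of $3^{<\omega}$.

\subsection{Programs and Stable Models}

A \emph{disjunctive program} $\Pi$ is a finite set of rules
\[
\zeta_1\wedge\cdots\wedge\zeta_m\rightarrow\vartheta_1\vee\cdots\vee\vartheta_n
\]
over a finite vocabulary $\upsilon(\Pi)$. The $\zeta_i$ are literals, possibly with equality, and the $\vartheta_j$ are atoms without equality. A rule with $n=0$ is a \emph{constraint}, and its head is written $\bot$. The program is \emph{normal} if $n\le1$ in every rule. Predicates that occur in heads are \emph{intensional}. A \emph{model} of $\Pi$ is a structure satisfying the universal closures of the rules.

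Vocabularies will be relational. This does not affect DE: a function can be replaced by a predicate for its graph, which normal rules check to be total and single-valued. The replacement uses no choice and is one-to-one on stable models.

Let $\Ins(\A)$ be the set of intensional ground atoms true in $\A$. Call a body literal a \emph{side condition} unless it is an unnegated intensional atom. The \emph{reduct} $\Pi^{\A}$ consists of the ground instances of rules whose side conditions are true in $\A$, with the side conditions deleted. Then $\A$ is a \emph{stable model} of $\Pi$ if $\Ins(\A)$ is a minimal model of $\Pi^{\A}$. This merely unfolds the second-order definition, see~\cite[Proposition 1]{ZZ}.

For $p\in\Ins(\A)$, put
\[
K(\A,p)=\Pi^{\A}\cup\{\neg q\mid q\text{ is an intensional ground atom false in }\A\}\cup\{\neg p\}.
\]
We say that $p$ is \emph{necessary} in $\A$ if $K(\A,p)$ is unsatisfiable. So a model $\A$ of $\Pi$ is stable iff every atom of $\Ins(\A)$ is necessary in $\A$.

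For a normal program there is a second description. Let \emph{stage} $0$ of $\A$ be empty, and let stage $s+1$ consist of the head atoms of those rules of $\Pi^{\A}$ whose bodies lie in stage $s$. If $\A$ is a model of $\Pi$, the union of the stages is the least model of $\Pi^{\A}$. Hence such an $\A$ is stable iff every atom of $\Ins(\A)$ lies in some stage.

\subsection{Translations}

Let $\Theta$ be a normal program. A \emph{witness} of $\Theta$ for $\A$ is an expansion of $\A$ that is a stable model of $\Theta$. We say that $\Theta$ \emph{defines} a property over a class of structures if the members of the class with a witness are exactly those with the property. A \emph{translation} of $\Pi$ is a normal program that defines, over infinite $\upsilon(\Pi)$-structures, the property of being a stable model of $\Pi$. The statement $\mathrm{DLP}\simeq_{\mathsf{INF}}\mathrm{NLP}$ of~\cite{ZZ} then reads:
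\begin{quote}
(DE)\quad Every disjunctive program has a translation.
\end{quote}

We also need a more liberal notion. Let $U$ be a new unary predicate. The \emph{$U$-part} of a structure $\B$ is the $\upsilon(\Pi)$-structure induced on $U^{\B}$. A normal program $\Theta$ is a \emph{weak translation} of $\Pi$ if the infinite stable models of $\Pi$ are exactly the infinite $U$-parts of stable models of $\Theta$. A translation becomes a weak one on adding the constraint $\neg U(x)\rightarrow\bot$.

The next fact is standard. We give the proof to make clear that it needs no Skolem functions.

\begin{lem}\label{lem:fo}
For every normal program $\Delta$ and first-order sentence $\psi$, there is a normal program defining, over all structures, the property of being a stable model of $\Delta$ that satisfies $\psi$.
\end{lem}

\begin{proof}
Write $\psi$ with $\neg,\wedge,\exists$, and take a new non-intensional predicate $R_\varphi$ for each subformula $\varphi$. If $\varphi$ is an atom, a negation or a conjunction, its truth condition is a set of constraints. If $\varphi=\exists y\,\theta$, add the rule $R_\theta(\bar x,y)\rightarrow W_\varphi(\bar x)$ with $W_\varphi$ new, and constraints saying that $R_\varphi$ and $W_\varphi$ coincide. Finally add $\neg R_\psi\rightarrow\bot$. These additions leave the stages of $\Delta$ unchanged, and in a stable model each $R_\varphi$ is the relation defined by $\varphi$.
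\end{proof}

\section{Enlarged Structures}

This section presents a new translation and uses it to determine the strength of weak translatability. Under BPI, the necessity of an atom is always visible in a finite substructure. These substructures have unbounded size, whereas a rule inspects boundedly many elements. Our idea is to describe a finite substructure by a word of labels, and to let one first-order axiom guarantee that every word is realized.

A \emph{frame} on a set $A$ with labels in $L$ is a set $P\subseteq L\times A$ together with a reflexive and symmetric relation $\sim$ on $P$, subject to the following conditions. The \emph{label} of a pair is its first component.
\begin{itemize}
\item[(F1)] Every $i\in L$ is the label of a member of $P$.
\item[(F2)] For all $p,q\in P$ there is $p'\in P$ with the same label as $p$ such that $p'\sim q$, and $p'\sim r$ for every $r$ with $r\sim p$ and $r\sim q$.
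\end{itemize}
Informally, (F2) says that $p$ can be adjusted to fit $q$ without losing anything that already fits both.

A \emph{word} is a map $w:m\to L$, where $m=\{0,\dots,m-1\}$ and $m\geq1$. A \emph{partial realization} of $w$ is a partial map $f$ from $m$ to $A$ such that the pairs $(w(j),f(j))$, for $j\in\operatorname{dom}f$, lie in $P$ and are pairwise related by $\sim$. If $f$ is total, it is a \emph{realization}. The frame is an \emph{atlas} for a structure $\A$ on $A$ if it also satisfies:
\begin{itemize}
\item[(F3)] For every structure $\F$ with domain some $m\ge1$ and every embedding $e:\F\to\A$, there is a word $w$ realized by $e$ such that all realizations of $w$ are embeddings of $\F$ into $\A$.
\end{itemize}

\begin{exm}\label{exm:trivial}
Take $L=A$ and $P=\{(a,a)\mid a\in A\}$, and let $\sim$ relate all members of $P$. Each word has itself as its only realization, so this is an atlas for every structure on $A$. The next section constructs atlases with far fewer labels.\hfill$\Box$
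\end{exm}

Let $H(L)$ denote the hereditarily finite sets over $L$. It is the least set that contains $\emptyset$ and the members of $L$, treated as urelements, and contains $x\cup\{y\}$ whenever it contains the set $x$ and the object $y$.

Fix a disjunctive program $\Pi$, and let $r\ge2$ bound the arities in $\upsilon(\Pi)$. The translation has four parts.

\smallskip
1. Take new predicates $\approx$, $\varepsilon$, $\pr{lab}$, $\pr{base}$ and $\pr{adj}$. The sentence $\psi_1$ says that $\approx$ is an equivalence relation respected by the other four. Reading $\varepsilon$ as membership, the elements of $\pr{lab}$ as labels and all other elements as sets, it further says the following about the quotient by $\approx$. Labels have no members. Sets are extensional, there is an empty set, and $x\cup\{y\}$ exists for every set $x$ and every $y$. The atom $\pr{base}(x)$ holds iff $x$ is a label or the empty set, and $\pr{adj}(x,y,z)$ holds iff $x,z$ are sets and $z=x\cup\{y\}$.

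\smallskip
2. The sentence $\psi_2$ is $\forall x\,\pr{gen}(x)$, and $\Delta$ consists of the rules
\begin{align*}
\pr{base}(x)&\rightarrow\pr{gen}(x),\\
\pr{gen}(x)\wedge\pr{gen}(y)\wedge\pr{adj}(x,y,z)&\rightarrow\pr{gen}(z).
\end{align*}
In a stable model of $\Delta$ satisfying $\psi_1\wedge\psi_2$, the quotient is isomorphic to $H(L)$, where $L$ is the set of classes of labels. Indeed, $\psi_1$ lets us embed $H(L)$ into the quotient by sending each finite set to the unique set whose members are the images of its members. The image contains $\pr{base}$ and is closed under $\pr{adj}$, so it is everything by $\psi_2$.

\smallskip
3. Take a unary predicate $U$, a binary predicate for $P$ and a 4-ary predicate for $\sim$. The sentence $\psi_3$ says that the last two respect $\approx$ in their label arguments and form a frame on $U$ with labels in $L$. It also says that the $U$-part, call it $\A$, is nonempty and is a model of $\Pi$.

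\smallskip
4. The sentence $\psi_4$ says that for every intensional predicate $Q$ of $\Pi$ and every $\bar a\in Q^{\A}$, there are a word $w:m\to L$, an $\upsilon(\Pi)$-structure $\F$ on $m$ and a tuple $\bar u$ over $m$ such that:
\begin{itemize}
\item[(i)] $Q(\bar u)$ is true and necessary in $\F$;
\item[(ii)] every partial realization of $w$ with at most $r$ arguments is a partial isomorphism from $\F$ to $\A$;
\item[(iii)] $\bar u\mapsto\bar a$ is a partial realization of $w$.
\end{itemize}
This is first-order once the quotient is $H(L)$. The objects $w,\F,\bar u$ belong to $H(L)$ and are decoded by formulas that do not depend on $L$. Condition (i) is a decidable property of $(\F,\bar u)$, so it is definable in the pure hereditarily finite sets. Conditions (ii) and (iii) involve at most $r$ elements of $A$ at a time.

\smallskip
Let $\Pi^{\sharp}$ be the normal program that Lemma~\ref{lem:fo} gives for $\Delta$ and $\psi_1\wedge\cdots\wedge\psi_4$.

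\begin{thm}\label{thm:translation}
Let $\Pi$ be a disjunctive program.
\begin{itemize}
\item[(a)] The $U$-part of every stable model of $\Pi^\sharp$ is a stable model of $\Pi$.
\item[(b)] Assume BPI. Let $\A$ be a stable model of $\Pi$ that has an atlas with labels in $L$, and let $B\supseteq A$ be a set that maps onto $H(L)$. Then $\A$ is the $U$-part of a stable model of $\Pi^\sharp$ with domain $B$.
\end{itemize}
\end{thm}

The proof rests on two lemmas.

\begin{lem}\label{lem:local}
Let $\A$ be a model of $\Pi$. If each atom of $\Ins(\A)$ is necessary in some finite substructure of $\A$, then $\A$ is stable. Under BPI the converse holds.
\end{lem}

\begin{proof}
The set $K(\A,p)$ is the directed union of the sets $K(\F,p)$, where $\F$ ranges over the finite substructures containing the arguments of $p$. If one of these is unsatisfiable, so is the union. The converse is compactness.
\end{proof}

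\begin{lem}\label{lem:extend}
In a frame, every partial realization of a word extends to a realization.
\end{lem}

\begin{proof}
It suffices to extend a partial realization $f$ of $w$ to one further argument $j$. List the pairs $(w(u),f(u))$, $u\in\operatorname{dom}f$, as $q_1,\dots,q_n$. By (F1), take $p_0\in P$ with label $w(j)$. For $s=1,\dots,n$, obtain $p_s$ by applying (F2) to $p_{s-1}$ and $q_s$. Then $p_s\sim q_s$. For $t<s$ we have $q_t\sim q_s$, and $q_t\sim p_{s-1}$ by induction, so $p_s\sim q_t$ as well. Thus the second component of $p_n$ can serve as $f(j)$. Only finitely many choices were made.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:translation}]
(a) The $U$-part $\A$ is a model of $\Pi$ by $\psi_3$. Let $Q(\bar a)\in\Ins(\A)$, and take $w,\F,\bar u$ as in $\psi_4$. By (iii) and Lemma~\ref{lem:extend}, some realization $f$ of $w$ sends $\bar u$ to $\bar a$. Each instance of injectivity, and each atom, involves at most $r$ arguments of $f$. So $f$ is an embedding by (ii). By (i), $Q(\bar a)$ is necessary in the image of $f$. Lemma~\ref{lem:local} now shows that $\A$ is stable.

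(b) Pull back the structure of $H(L)$ and the label arguments of the atlas along the surjection, with $\approx$ as its kernel. Put $U=A$ and $\pr{gen}=B$. This gives a stable model of $\Delta$ satisfying $\psi_1,\psi_2,\psi_3$. To check $\psi_4$, let $Q(\bar a)\in\Ins(\A)$. By Lemma~\ref{lem:local} there are a structure $\F$ on some $m$, an embedding $e:\F\to\A$ and a tuple $\bar u$ such that $e(\bar u)=\bar a$ and (i) holds. Take $w$ from (F3). Then (iii) holds because $e$ realizes $w$. Every partial realization of $w$ extends to a realization, which is an embedding, so (ii) holds too.
\end{proof}

\begin{rem}
Under AC every infinite set $A$ maps onto $H(A)$. So Example~\ref{exm:trivial} and Theorem~\ref{thm:translation}, with $B=A$, recover the result of~\cite{ZZ} that AC implies DE.
\end{rem}

We can now state the exact strength of weak translatability.

\begin{thm}\label{thm:weak}
BPI holds iff every disjunctive program has a weak translation. In particular, DE implies BPI.
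\end{thm}

One program suffices for the lower bound. Let $\Pi_\chi$ consist of the following rules, which use the saturation technique of~\cite{EG95}:
\begin{align}
\pr{zero}(i)&\rightarrow\pr{geq}(x,v,i)\label{r1}\\
\pr{geq}(x,v,i)\wedge\pr{succ}(i,j)&\rightarrow\pr{col}(x,v,i)\vee\pr{geq}(x,v,j)\label{r2}\\
\pr{geq}(x,v,x)&\rightarrow\pr{bad}(x)\label{r3}\\
E(u,v)\wedge\pr{col}(x,u,i)\wedge\pr{col}(x,v,i)&\rightarrow\pr{bad}(x)\label{r4}\\
V(x)&\rightarrow\pr{bad}(x)\label{r5}\\
\pr{bad}(x)&\rightarrow\pr{geq}(x,v,i)\label{r6}\\
\pr{bad}(x)&\rightarrow\pr{col}(x,v,i)\label{r7}
\end{align}
Informally, for each number $x$ the program tries to color a graph with the colors below $x$, and $\pr{bad}(x)$ records a failure.

For a graph $G=(V,E)$ and $1\le\alpha\le\omega$, let $\A(G,\alpha)$ be the following structure on the disjoint union of $V$ and $\alpha$. The predicates $V$ and $E$ are those of $G$, $\pr{zero}$ is $\{0\}$, $\pr{succ}$ is the successor relation of $\alpha$, and the three intensional predicates hold of all tuples.

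\begin{lem}\label{lem:chi}
$\A(G,\alpha)$ is a stable model of $\Pi_\chi$ iff $G$ is not $n$-colorable for any $n<\alpha$.
\end{lem}

\begin{proof}
The structure is a model of $\Pi_\chi$. Suppose that a model $I$ of the reduct omits some intensional atom. By (\ref{r5})--(\ref{r7}), it omits $\pr{bad}(n)$ for some $n<\alpha$. For each vertex $v$, it contains $\pr{geq}(n,v,0)$ by (\ref{r1}) and omits $\pr{geq}(n,v,n)$ by (\ref{r3}). By (\ref{r2}), it therefore contains $\pr{col}(n,v,i)$ for some $i<n$. Taking the least such $i$ gives an $n$-coloring, which is proper by (\ref{r4}).

Conversely, let $c$ be a proper $n$-coloring with $n<\alpha$, so that $n\ge1$. Extend $c$ by the value $0$ on $\alpha$. Keep all intensional atoms whose first argument is not $n$. Of the others, keep only $\pr{col}(n,v,c(v))$ and $\pr{geq}(n,v,i)$ for $i\le c(v)$, where $v$ ranges over the domain. This is a model of the reduct that omits $\pr{bad}(n)$.
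\end{proof}

Countable elementary substructures need not exist in ZF, but the following substitute is enough.

\begin{lem}\label{lem:countable}
Every stable model $\B$ of a normal program $\Theta$ is elementarily equivalent to a countable stable model of $\Theta$.
\end{lem}

\begin{proof}
For each intensional predicate $Q$ and each $s$, there is a first-order formula $Q^s(\bar x)$ saying in every structure that $Q(\bar x)$ lies in stage $s$. A model of $\Theta$ is stable iff it omits the finitely many types
\[
\{Q(\bar x)\}\cup\{\neg Q^s(\bar x)\mid s<\omega\}.
\]
Since $\B$ omits them, none is isolated over the complete theory of $\B$. The omitting types theorem gives a countable model of this theory that omits them all. This theorem is provable in ZF for countable languages, because Henkin's construction can always take the first suitable formula in a fixed enumeration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
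``$\Longrightarrow$'': Apply Theorem~\ref{thm:translation} with the atlas of Example~\ref{exm:trivial}, taking for $B$ the disjoint union of $A$ and $H(A)$.

``$\Longleftarrow$'': Let $\Theta$ be a weak translation of $\Pi_\chi$, and suppose that BPI fails. By Proposition~\ref{prop:lauchli}, some graph $G$ is not 3-colorable although its finite subgraphs are. Then $\A(G,4)$ is an infinite stable model of $\Pi_\chi$, and hence the $U$-part of a stable model of $\Theta$. By Lemma~\ref{lem:countable}, $\Theta$ has a countable stable model whose $U$-part is elementarily equivalent to $\A(G,4)$. This $U$-part is isomorphic to $\A(G',4)$ for a countably infinite graph $G'$ whose finite subgraphs are 3-colorable. Being countable, $G'$ is 3-colorable. So $\A(G',4)$ is not stable by Lemma~\ref{lem:chi}, contrary to the choice of $\Theta$.
\end{proof}

In~\cite[Corollary 3]{ZZ} it is shown, in ZFC, that disjunctive and normal programs are equally expressive over arbitrary structures, written $\mathrm{DLP}\simeq\mathrm{NLP}$, iff $\mathrm{NP}=\mathrm{coNP}$. A choice-free proof of that equivalence would settle the complexity question.

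\begin{cor}
ZF proves ``$\mathrm{DLP}\simeq\mathrm{NLP}$ iff $\mathrm{NP}=\mathrm{coNP}$'' if and only if ZFC proves $\mathrm{NP}\ne\mathrm{coNP}$.
\end{cor}

\begin{proof}
Passing to the constructible universe shows that ZF, ZFC and $\mathrm{ZF}+V{=}L$ have the same arithmetical theorems. Suppose that ZFC proves $\mathrm{NP}\ne\mathrm{coNP}$. Then so does ZF. The result on finite structures in~\cite[Proposition 5]{ZZ} is also arithmetical, so ZF refutes both sides of the equivalence.

Conversely, suppose that ZF proves the equivalence. By Theorem~\ref{thm:weak}, $\mathrm{ZF}+\neg\mathrm{BPI}$ proves $\mathrm{NP}\ne\mathrm{coNP}$. BPI fails in a symmetric extension of the constructible universe~\cite{Feferman}, and such an extension preserves arithmetical truth. Hence $\mathrm{ZF}+V{=}L$ proves $\mathrm{NP}\neq\mathrm{coNP}$, and so does ZFC.
\end{proof}

\section{Structures in the Cohen Model}

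We return to translations that keep the domain fixed. In view of Tarski's theorem, one might expect their existence to imply AC. This section shows that it does not.

\begin{thm}\label{thm:cohen}
DE holds in the basic Cohen model. Hence, if ZF is consistent, DE does not imply AC.
\end{thm}

The basic Cohen model is obtained by adjoining to the constructible universe a set $C\subseteq2^\omega$ of mutually generic Cohen reals, without an enumeration of $C$. We need only the following facts, all of which hold inside the model. They are due to Halpern and L\'evy~\cite{HL}; see also~\cite{Jech,KS}.
\begin{itemize}
\item[(C1)] ZF and BPI hold, AC fails, and $C$ is dense in $2^\omega$.
\item[(C2)] Every set is definable from $C$, ordinals and finitely many members of $C$. Every set injects into $[C]^{<\omega}\times\eta$ for some ordinal $\eta$, where $[C]^{<\omega}$ is the set of finite subsets of $C$.
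\item[(C3)] Let $\varphi$ have only $C$ and ordinals as parameters, and let it hold of distinct $c_1,\dots,c_d\in C$. Then there is $\ell$ such that $\varphi$ holds of all $c'_1,\dots,c'_d\in C$ with $c'_u{\restriction}\ell=c_u{\restriction}\ell$ for every $u$.
\end{itemize}

\begin{rem}
In this model no $C^k$ maps onto $C^{k+1}$. Indeed, let $f:C^k\to C^{k+1}$ be definable from $C$, ordinals and a finite $D\subseteq C$. Suppose that $f(\bar c)=\bar d$, where $\bar d$ has distinct entries outside $D$. Some entry of $\bar d$ does not occur in $\bar c$, and by (C3) it can be changed while $f(\bar c)=\bar d$ stays true, which is absurd. So the coding of clauses in~\cite{ZZ} cannot be rescued by using tuples of bounded length as codes.
\end{rem}

\begin{lem}\label{lem:cohen}
In the basic Cohen model, every infinite structure $\A$ has an atlas with labels in a set $L$ such that $A$ maps onto $H(L)$.
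\end{lem}

\begin{proof}
By (C2) we may assume that $A\subseteq[C]^{<\omega}\times\eta$. Fix a finite $D\subseteq C$ such that $\A$ is definable from $C$, ordinals and the members of $D$.

\emph{The frame.} A \emph{box} is a triple $i=(\xi,D_0,T)$, where $\xi<\eta$, $D_0\subseteq D$, and $T$ is a set of binary strings of one common length, none of them an initial segment of a member of $D$. A \emph{filling} of $i$ is a map $g:T\to C$ such that $g(t)$ extends $t$ for every $t$. Fillings exist, since $T$ is finite and $C$ is dense. Put
\[
i[g]=(D_0\cup\operatorname{ran}g,\ \xi).
\]
Note that $i$ and $i[g]$ determine $g$. Let $L$ be the set of boxes $i$ such that $i[g]\in A$ for every filling $g$. Let $P$ consist of the pairs $(i,i[g])$ with $i\in L$. Declare $(i,i[g])\sim(j,j[h])$ if $g$ and $h$ agree on their common domain.

Condition (F1) is clear. For (F2), given $(i,i[g])$ and $(j,j[h])$, let $g'$ result from $g$ by copying the values of $h$ on the common domain. Then $g'$ is a filling of $i$ that agrees with $h$. Every value of $g'$ is the corresponding value of $g$ or of $h$, so a filling that agrees with both agrees with $g'$.

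\emph{The frame is an atlas.} Let $e:\F\to\A$ be an embedding, where $\F$ has domain $m$, and write $e(j)=(s_j,\xi_j)$. Let $c_1,\dots,c_d$ list $\bigcup_js_j\setminus D$ without repetition. For $\bar c'\in C^d$, define
\[
e_{\bar c'}(j)=\bigl((s_j\cap D)\cup\{c'_u\mid c_u\in s_j\},\ \xi_j\bigr).
\]
The assertion that $e_{\bar c'}$ embeds $\F$ into $\A$ is a formula in $\bar c'$ and the members of $D$. Its other parameters are $C$ and ordinals, since $\F$ and the index sets $\{u\mid c_u\in s_j\}$ are coded by natural numbers. The assertion is true for $\bar c'=\bar c$. Applying (C3) and leaving the members of $D$ unchanged, we find $\ell$ such that it is true for every $\bar c'\in C^d$ that agrees with $\bar c$ on the first $\ell$ bits of each entry. Call such tuples \emph{close}. Increase $\ell$ so that the members of $D\cup\{c_1,\dots,c_d\}$ have distinct initial segments of length $\ell$, and put
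\[
w(j)=\bigl(\xi_j,\ s_j\cap D,\ \{c{\restriction}\ell\mid c\in s_j\setminus D\}\bigr).
\]
For every filling $g$ of the box $w(j)$, we have $w(j)[g]=e_{\bar c'}(j)\in A$ for some close $\bar c'$. So $w$ is a word over $L$. It is realized by $e$, through the fillings $c{\restriction}\ell\mapsto c$.

Let $f$ be any realization of $w$, say $f(j)=w(j)[g_j]$. The maps $g_j$ agree pairwise, so their union $g$ is a function. Then $f=e_{\bar c'}$ for the close tuple given by $c'_u=g(c_u{\restriction}\ell)$. Hence $f$ is an embedding, which proves (F3).

\emph{The surjection.} Let $X$ be the projection of $A$ to $\eta$. Every box in $L$ has its first component in $X$, so $L$ injects into $X\times\omega$. Thus $H(L)$ is well-orderable, of cardinality at most $\max(|X|,\aleph_0)$. If $X$ is infinite, then $A$ maps onto $X$ and $X$ maps onto $H(L)$.

If $X$ is finite, it suffices to map $A$ onto $\omega$. Finite sets of reals can be listed lexicographically, so $A$ is in bijection with an infinite set $Y\subseteq2^\omega$. Let $z\in2^\omega$ be the leftmost real all of whose initial segments have infinitely many extensions in $Y$. Send each $y\in Y\setminus\{z\}$ to the first position at which it differs from $z$. The range is an infinite subset of $\omega$, so $Y$ maps onto $\omega$.
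\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cohen}]
Add the constraint $\neg U(x)\rightarrow\bot$ to $\Pi^\sharp$. By (C1), Lemma~\ref{lem:cohen} and Theorem~\ref{thm:translation} with $B=A$, the result is a translation of $\Pi$.
\end{proof}

\section{Symmetric Structures}

The results so far leave open whether DE is simply BPI. We now separate the two by means of a structure on which every translation has to destroy symmetry.

Let $R$ be the \emph{ordered random graph}, the Fra\"iss\'e limit of the finite linearly ordered graphs. It is countable, every one-point extension of a finite ordered subgraph is realized in it, and every isomorphism between finite ordered subgraphs extends to an automorphism. Here subgraphs are induced. Let $\Gamma$ be its automorphism group, and let $\Gamma_D$ be the pointwise stabilizer of a finite set $D\subseteq R$.

Put $\M=\A(R,\omega)$, forgetting the order. Since $R$ contains cliques of every finite size, $\M$ is a stable model of $\Pi_\chi$ by Lemma~\ref{lem:chi}. The group $\Gamma$ acts on $\M$ by automorphisms that fix $\omega$ pointwise.

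\begin{thm}[ZFC]\label{thm:continuum}
Every translation of $\Pi_\chi$ has exactly $2^{\aleph_0}$ witnesses for $\M$. In particular, no translation of $\Pi_\chi$ is one-to-one on countably infinite stable models.
\end{thm}

\begin{thm}\label{thm:bpi}
If ZF is consistent, so is ZF together with BPI and the statement that $\Pi_\chi$ has no translation. Hence BPI does not imply DE.
\end{thm}

Both theorems follow from the next lemma. It says that a symmetric witness survives the passage to a graph of finite chromatic number.

\begin{lem}\label{lem:symmetry}
Let $\Theta$ be a normal program, and let $\B$ be a witness of $\Theta$ for $\M$ that is invariant under $\Gamma_D$ for some finite $D$. Then there is an infinite subgraph $R'\subseteq R$ of finite chromatic number such that $\Theta$ has a witness for $\A(R',\omega)$.
\end{lem}

\begin{proof}
Let $k\ge1$ bound the number of variables in a rule of $\Theta$, and let $n=|D|+k$. We build $R'$ and a proper $n$-coloring of it in $\omega$ steps, starting from $D$ with distinct colors on its vertices.

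A \emph{requirement} is a pair $(X,b)$, where $X$ is a set of fewer than $n$ vertices already chosen and $b\in R\setminus X$. To meet it, add a new vertex $b'\in R$ that has the same order and adjacency relations to $X$ as $b$ has, and is adjacent to no previously chosen vertex outside $X$. Give $b'$ a color not used on $X$. The coloring stays proper. Arrange that each of the countably many requirements is eventually met. The resulting graph $R'$ is infinite and $n$-colorable.

\smallskip
\noindent\emph{Claim.} If $X\subseteq R'$, $Y\subseteq R$ and $|X\cup Y|\le n$, then $g(Y)\subseteq R'$ for some $g\in\Gamma_X$.
\smallskip

We use induction on $|Y\setminus X|$. If this is $0$, take the identity. Otherwise pick $b\in Y\setminus X$. Then $|X|<n$, so the requirement $(X,b)$ was met by some $b'\in R'$. By homogeneity, some $g_1\in\Gamma_X$ sends $b$ to $b'$. The induction hypothesis for $X\cup\{b'\}$ and $g_1(Y)$ gives an automorphism $g_2$, and $g_2g_1$ is as claimed.

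\smallskip
Let $\B'$ be the substructure of $\B$ on $R'\cup\omega$. It expands $\A(R',\omega)$, and it is a model of $\Theta$ because rules are universal sentences. To see that it is stable, we show by induction on $s$ that every atom in stage $s$ of $\B$ with arguments in $\B'$ lies in stage $s$ of $\B'$.

The case $s=0$ is empty. Let $p$ have its arguments in $\B'$ and belong to stage $s+1$ of $\B$, by a rule $\gamma$ and an assignment $\alpha$ to the variables of $\gamma$. Let $X$ consist of $D$ and the vertices among the arguments of $p$. Let $Y$ be the set of vertices in the range of $\alpha$. Then $|X\cup Y|\le|D|+k$, so the claim gives $g\in\Gamma_X$ with $g(Y)\subseteq R'$.

Since $g\in\Gamma_D$, it is an automorphism of $\B$ and preserves the stages of $\B$. The assignment $g\circ\alpha$ takes its values in $\B'$, satisfies the side conditions of $\gamma$, and still gives the head $p$. The remaining body atoms lie in stage $s$ of $\B$, and so in stage $s$ of $\B'$ by induction. Hence $p$ lies in stage $s+1$ of $\B'$.
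\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuum}]
Let $\Theta$ be a translation of $\Pi_\chi$ and let $\B$ be a witness for $\M$. The stabilizer of $\B$ in $\Gamma$ is a closed subgroup in the topology of pointwise convergence. If it contained some $\Gamma_D$, Lemma~\ref{lem:symmetry} would give a witness for $\A(R',\omega)$, which is not a stable model of $\Pi_\chi$. So the stabilizer is not open. In a closed permutation group on a countable set, a closed subgroup that is not open has index $2^{\aleph_0}$, see~\cite[Section 4.1]{Hodges}. Thus $\B$ has $2^{\aleph_0}$ images under $\Gamma$, and each is a witness for $\M$. A countable structure has no more expansions than this.
\end{proof}

For Theorem~\ref{thm:bpi} we use three published results; the last two are stated in this form in~\cite[Propositions 2 and 6]{Corson}.
\begin{itemize}
\item[(P1)] The group $\Gamma$ is extremely amenable~\cite{KPT}.
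\item[(P2)] The permutation model with finite supports given by an extremely amenable group of permutations of the atoms satisfies BPI~\cite{Blass}.
\item[(P3)] Let $\Phi(x)$ be a formula whose quantifiers can be bounded by the $\alpha$-th iterated power set of $x$, for a fixed absolutely definable ordinal $\alpha$. If $\mathrm{BPI}\wedge\exists x\,\Phi(x)$ holds in a permutation model, then it is consistent with ZF. This is Pincus's transfer theorem~\cite{Pincus}, see~\cite[p.~286]{HR}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:bpi}]
Start with a universe of set theory with atoms and choice in which the atoms are the vertices of $R$. Let $\mathcal N$ be the permutation model given by $\Gamma$ and finite supports. It satisfies BPI by (P1) and (P2).

Let $\Phi(x)$ say that no normal program defines the stable models of $\Pi_\chi$ over the infinite structures whose domains are subsets of $x$. Its quantifiers range over natural numbers, finite sequences from $x$ and finite tuples of relations on $x$. So it is bounded as in (P3), with $\alpha=\omega+\omega$. Since $\exists x\,\Phi(x)$ implies that $\Pi_\chi$ has no translation, it remains to verify $\Phi(R\cup\omega)$ in $\mathcal N$.

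Suppose that a normal program $\Theta$ is a counterexample. The structure $\M$ has empty support, so it belongs to $\mathcal N$. It is a stable model of $\Pi_\chi$ there, because the proof of Lemma~\ref{lem:chi} uses no choice and is unaffected by atoms. So $\Theta$ has a witness $\B\in\mathcal N$ for $\M$. This witness has a finite support $D$, that is, it is $\Gamma_D$-invariant. Stability for normal programs is absolute, by its description through stages. We may therefore apply Lemma~\ref{lem:symmetry} in the surrounding universe, and obtain a witness for $\A(R',\omega)$ and a finite coloring of $R'$.

Copy both to the domain $\omega$. The copies are pure sets, so they belong to $\mathcal N$. In $\mathcal N$, the program $\Theta$ then has a witness for a structure on $\omega$ that is not a stable model of $\Pi_\chi$. This is a contradiction.
\end{proof}

\section{Graph Structures}

The gap between BPI and DE can be located in two closely related properties of graphs. In particular, DE reduces to the translatability of a single program.

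\begin{thm}\label{thm:graphs}
\begin{itemize}
\item[(a)] BPI holds iff some normal program defines, over infinite graphs, the property of not being 3-colorable.
\item[(b)] DE holds iff some normal program defines, over infinite graphs, the property of having no 3-colorable connected component.
\end{itemize}
\end{thm}

\begin{proof}
(a) ``$\Longleftarrow$'': If BPI fails, the program has a witness for an infinite graph whose finite subgraphs are 3-colorable. By Lemma~\ref{lem:countable} it has a witness for a countably infinite such graph. That graph is 3-colorable, a contradiction.

``$\Longrightarrow$'': By Lemma~\ref{lem:fo}, a normal program can guess a vertex $a$ and a partial function $s$, compute the set $X$ of vertices reachable from $a$ by $s$, and require $s$ to be undefined somewhere on $X$. The sets $X$ obtained in this way are exactly the nonempty finite ones. Let the program also guess a nonempty set $Y$ and three binary relations that assign to each $y\in Y$ a map $c_y:X\to\{1,2,3\}$. Require that the family of these maps is closed under changing one value, and that each of them has a monochromatic edge.

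Since $X$ is finite, the family contains all maps from $X$ to $\{1,2,3\}$. So a graph with a witness is not 3-colorable. Conversely, under BPI a graph that is not 3-colorable has a finite subgraph $X$ that is not 3-colorable, and an infinite domain has room for $3^{|X|}$ indices.

(b) ``$\Longrightarrow$'': Consider the following rules, where $i=1,2,3$:
\begin{gather*}
x=y\rightarrow\pr{con}(x,y),\qquad \pr{con}(x,y)\wedge E(y,z)\rightarrow\pr{con}(x,z),\\
\pr{col}_1(x,v)\vee\pr{col}_2(x,v)\vee\pr{col}_3(x,v),\\
\pr{con}(x,u)\wedge E(u,v)\wedge\pr{col}_i(x,u)\wedge\pr{col}_i(x,v)\rightarrow\pr{bad}(x),\\
\pr{bad}(x)\rightarrow\pr{col}_i(x,v),\qquad\neg\pr{bad}(x)\rightarrow\bot.
\end{gather*}
In a stable expansion of a graph, $\pr{con}$ is the connectivity relation and the other intensional predicates hold everywhere. As in Lemma~\ref{lem:chi}, a smaller model of the reduct must omit some $\pr{bad}(x)$, and a smaller model omitting $\pr{bad}(x)$ exists iff the component of $x$ is 3-colorable. So a translation of this program defines the property.

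``$\Longleftarrow$'': Let $\Theta$ define the property, let $\Pi$ be a disjunctive program, and let $\A$ be an infinite model of $\Pi$. For $p\in\Ins(\A)$, regard $K(\A,p)$ as a family of clauses of bounded length. Index the clauses of the reduct by rules and assignments, so that their literals come in a fixed order.

Apply the usual reduction from satisfiability to 3-colorability~\cite{GJS}. It produces a graph $G_p$ with one palette triangle, two literal vertices for each intensional ground atom, and a finite gadget for each clause. For an empty clause, attach a 4-clique to the palette. The graph $G_p$ is connected, and it is 3-colorable iff $K(\A,p)$ is satisfiable. No choice is needed here, since each gadget can be colored in the lexicographically first admissible way. Let $G$ be the disjoint union of all the $G_p$ and of one 4-clique for each element of $A$. Then $G$ is infinite, and $\A$ is stable iff $G$ has no 3-colorable component.

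Each vertex of $G$ is named by one of finitely many tags and a tuple of bounded length over $A$. Use any two distinct elements of $A$ to spell the tags and pad the tuples. This identifies $G$ with a graph on a subset of $A^d$ that is first-order definable from the two elements. Both $d$ and the formulas depend only on $\Pi$.

Now run $\Theta$ on that graph. That is, replace its variables by $d$-tuples, its predicates by new predicates of $d$ times the arity, and equality by a predicate for equality of tuples. Add to each body the condition that all tuples in the rule are vertices. By Lemma~\ref{lem:fo}, we can further require that $\A$ is a model of $\Pi$ and that, for some two distinct elements, the predicates for vertices, edges and equality have their intended meaning. The result is a translation of $\Pi$.
\end{proof}

\section{Conclusion and Related Work}

Figure~\ref{fig:summary} collects the results. Over ZF, each block implies the blocks below it, and statements in the same block are equivalent. If ZF is consistent, no block implies one above it and the lowest is unprovable. Thus disjunction elimination needs compactness and something more, but it does not need the pairing function of~\cite{ZZ}. The multiplication of stable models, on the other hand, cannot be avoided in general (Theorem~\ref{thm:continuum}). We do not know whether BPI together with dependent choice implies DE.

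\begin{figure}[ht]
\centering
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
AC & Every infinite domain has a pairing function~\cite{Tarski}.\\
\hline
DE & Every disjunctive program has a translation.\\
 & A normal program defines ``no component is 3-colorable'' over infinite graphs.\\
\hline
BPI & Every disjunctive program has a weak translation.\\
 & A normal program defines ``not 3-colorable'' over infinite graphs.\\
\hline
\end{tabular}
\caption{The strength of eliminating disjunction}\label{fig:summary}
\end{figure}

The closest work is~\cite{ZZ} and its precursor~\cite{ZZ13}, which prove DE in ZFC. Over Herbrand structures, disjunctive and normal programs were compared as query languages in~\cite{Schlipf,EG97}; there the domain is countable and already carries a coding. Translations that are one-to-one on stable models were studied for propositional programs in~\cite{Janhunen}. To our knowledge, neither the choice strength of DE nor the number of witnesses it requires has been considered before.

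Several ingredients come from elsewhere. Guessing a coding apparatus with additional predicates goes back to Kleene~\cite{Kleene} and Craig and Vaught~\cite{CV}. Our frames differ in that only the labels are coded, and the elements of the structure are not. The proof of Lemma~\ref{lem:symmetry} is in the spirit of the pebble-game analysis of Datalog~\cite{KV}. The automorphism invariance of unique witnesses was used in finite model theory in~\cite{DHK}, and the last step of Theorem~\ref{thm:continuum} is the argument behind the Kueker--Reyes theorem~\cite{Hodges}. The route from an extremely amenable group to a model of ZF with BPI is the one taken by Corson~\cite{Corson} for a question in topology.

Finally, L\"auchli's theorem has been extended to other constraint satisfaction problems~\cite{RTW,KTV}. Those works measure the strength of compactness principles, all of which follow from BPI. Theorem~\ref{thm:graphs} measures a definability statement instead, and its second part gives a principle about 3-colorability that is strictly stronger than BPI.

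\end{document}
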